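\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\sel}{\mathbf{s}}
\newcommand{\tl}{\mathbf{t}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\fk}{\mathcal{FK}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cert}{\mathsf{CERTAINTY}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\chase}{\mathsf{chase}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\ul}{\underline}

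\title{A P versus coNP-Complete Dichotomy in Consistent Query Answering for Self-Join-Free Conjunctive Queries with Primary Keys and Arbitrary Foreign Keys about the Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent query answering asks whether a Boolean query is true in all repairs of an inconsistent database. Hannula and Wijsen studied this problem for self-join-free conjunctive queries and symmetric-difference repairs, under primary keys and foreign keys that are \emph{about the query}, meaning that the query joins along each of them. For unary foreign keys they determined when the problem is first-order definable. They left open the classification beyond first-order logic, and the case of composite foreign keys, whose difficulty they traced to foreign keys that combine key and non-key attributes.

We determine the polynomial-time boundary in their setting, with no restriction on the arity, position, or cyclicity of the foreign keys. For every self-join-free Boolean conjunctive query and every set of foreign keys about it, the data complexity is in $\PT$ or $\coNP$-complete. A decidable condition on an extension of the attack graph tells which case holds.
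\end{abstract}

\noindent\textbf{Keywords:} consistent query answering, primary key, composite foreign key, dichotomy

\section{Introduction}

A database that violates its integrity constraints can usually be repaired in many ways. Consistent query answering (CQA)~\cite{ABC} accepts an answer only if all repairs support it. The standard repairs are the \emph{$\oplus$-repairs}: the consistent databases whose symmetric difference with the input is minimal under inclusion.

For primary keys and self-join-free conjunctive queries, Koutris and Wijsen~\cite{KW17} proved that CQA is always in $\PT$ or $\coNP$-complete. Most schemas also have foreign keys. These change the problem, because a repair may now insert facts, and an insertion can oblige it to keep facts that it could otherwise delete. Hannula and Wijsen~\cite{HW} began the classification for both kinds of constraints together, and characterized first-order rewritability for unary foreign keys. Two of their open questions are what happens beyond first-order logic, and what happens for composite foreign keys.

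Composite foreign keys arise whenever identifiers are local to some owner. Suppose that each shop numbers its own orders and customers:
\[
\mathsf{ORDERS}(\ul{\mathit{shop},\mathit{no}},\mathit{cust},\mathit{status}),\qquad
\mathsf{CUSTOMERS}(\ul{\mathit{shop},\mathit{cust}},\mathit{name}).
\]
The foreign key $\mathsf{ORDERS}[1,3]\to\mathsf{CUSTOMERS}$ is \emph{mixed}: it uses a key attribute and a non-key attribute. When a repair chooses between conflicting versions of an order, it chooses only part of the key of the customer that it may have to insert. Mixed foreign keys are the obstacle named in~\cite[Section~9]{HW}.

Following~\cite{HW}, a set $\fk$ of foreign keys is \emph{about} a query $q$ if it mentions only relations of $q$, and $q$, read as a database, satisfies it. For such a pair we study the following problem.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textsc{Problem} $\cert(q,\fk)$.\\
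\textbf{Input:} a database $\db$.\\
\textbf{Question:} do all $\oplus$-repairs of $\db$ for the primary keys and $\fk$ satisfy $q$?
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:intro}
Let $q$ be a self-join-free Boolean conjunctive query, and let $\fk$ be a set of foreign keys about $q$, of any arities. Then $\cert(q,\fk)$ is in $\PT$ or $\coNP$-complete, according to a decidable condition on $(q,\fk)$.
\end{theorem}

The query may contain constants and repeated variables, and the foreign keys may be mixed, overlapping, or cyclic. The boundary is not monotone in the constraints. For
\begin{equation}\label{eq:q0}
q_0=\{R(\ul{x},y),\ S(\ul{y},x),\ O(\ul{y}),\ E(\ul{x,y})\}
\end{equation}
our condition gives the following.
\begin{center}
\begin{tabular}{ll}
$\fk_1=\{R[2]\to O\}$ & in $\PT$\\
$\fk_2=\fk_1\cup\{R[1,2]\to E\}$ & $\coNP$-complete\\
$\fk_3=\fk_2\cup\{S[2,1]\to E\}$ & in $\PT$
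\end{tabular}
\end{center}
We keep two assumptions of~\cite{HW}, namely that $q$ is self-join-free and that $\fk$ is about $q$. We do not subdivide the polynomial-time cases.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:kernel} reduces every problem to a normal form and extends the attack graph. Section~\ref{sec:main} states the classification. Its two halves are treated in Sections~\ref{sec:hard} and~\ref{sec:easy}, and Section~\ref{sec:disc} concludes. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

The query-by-query study of CQA under primary keys goes back to Fuxman and Miller~\cite{FM}. For self-join-free queries it was completed by Koutris and Wijsen~\cite{KW17,KW21}. We use their dichotomy as a black box. We also adapt several of their techniques: gluing embeddings along an attack, the near-transitivity of attacks, duplicating an atom to model a consistent relation, and tagging values in hardness proofs.

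Figueira, Padmanabha, Segoufin, and Sirangelo~\cite{FPSS} gave a fixpoint algorithm for the tractable cases under primary keys. Their proof proceeds by backward induction over groups of atoms that determine each other, and exchanges single facts in repairs with few embeddings. Both ideas are used in our upper bound.

For keys together with inclusion dependencies, bounds for whole classes of queries and constraints are known under several repair semantics~\cite{CLR,CM,tCFK}. The closest work is~\cite{HW}. Besides the first-order boundary for unary foreign keys, it exhibits an $\mathsf{NL}$-complete and a $\PT$-complete case. Our generic sets and interfering foreign keys are modelled on its obedient atoms and block-interference, and our Lemma~\ref{lem:selection} plays the role of its pre-repairs. To obtain finite repairs under cyclic foreign keys, we combine the chase~\cite{JK} with a theorem of Rosati~\cite{Ros}. A recent account of the known classifications, with a study of combined complexity, is in~\cite{Han}.

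\section{Preliminaries}\label{sec:prelim}

\subsection{CQA for Primary Keys}

Each relation name has a nonempty set of leading \emph{key positions}, which we underline. It is \emph{all-key} if it has no other positions. For an atom $F$, $\vars(F)$ is its set of variables and $\key(F)$ is the set of variables at key positions. A \emph{database} is a finite set of facts. Two facts of one relation are \emph{key-equal} if they agree on the key positions, and a \emph{block} is a maximal set of key-equal facts of a database. A set of facts is \emph{key-consistent} if no two of its facts are key-equal. A \emph{key repair} contains exactly one fact of each block.

A \emph{query} $q$ is a finite set of atoms with distinct relation names, and we identify each atom with its relation name. An \emph{embedding} of $q$ in a set of facts is a valuation $\theta$ with $\theta(q)$ contained in that set. The set \emph{satisfies} $q$ if there is an embedding. The problem $\cert(q)$ asks whether all key repairs satisfy $q$.

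Each atom $F$ gives the functional dependency $\key(F)\to\vars(F)$. We write $\cl(U)$ for the closure of a set $U$ of variables under all these dependencies, and $\cl_{\cP}(U)$ for its closure under those of the atoms \emph{outside} $\cP$. Put $F^+=\cl_{\{F\}}(\key(F))$. We often use the following observation without comment. If two embeddings agree on $U$, and their facts for the atoms outside $\cP$ lie in one key-consistent set, then they agree on $\cl_{\cP}(U)$.

A \emph{path} in a set of atoms is a nonempty sequence of variables in which consecutive variables share an atom. An atom $F$ \emph{attacks} an atom $G$ if some path in $q$ from $\vars(F)$ to $\vars(G)$ avoids $F^+$.

\begin{theorem}[\cite{KW17}]\label{thm:kw}
If $q$ has atoms $F,G$ that attack each other and satisfy $\cl(\key(F))\ne\cl(\key(G))$, then $\cert(q)$ is $\coNP$-complete. Otherwise it is in $\PT$.
\end{theorem}

\subsection{Foreign Keys}

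Let $O$ have $k$ key positions. A \emph{foreign key} $\sigma$ is an expression $N[j_1,\dots,j_k]\to O$, where $j_1,\dots,j_k$ are distinct positions of $N$. For an $N$-fact $A$, let $\sigma(A)$ be its tuple of values at these positions. The foreign key requires an $O$-fact with key $\sigma(A)$. It is \emph{weak} if it uses only key positions of $N$. We call $N_\sigma=N$ its \emph{source} and $O_\sigma=O$ its \emph{target}, and say that $N$ \emph{references} $O$. It is about $q$ if both relations occur in $q$ and the terms of $N$ at $j_1,\dots,j_k$ are the key terms of $O$.

Let $\fk^*$ be the closure of $\fk$ under the following rule: from $N[j_1,\dots,j_k]\to O$ and a weak $O[i_1,\dots,i_l]\to O'$, derive $N[j_{i_1},\dots,j_{i_l}]\to O'$. Its members follow from $\fk$, and are about $q$ if $\fk$ is.

The \emph{chase} $\chase(\sel)$ is the possibly infinite forest of facts whose roots are the facts of $\sel$, and in which a node $A$ has one child for each $\sigma\in\fk$ leaving its relation. This child is an $O_\sigma$-fact with key $\sigma(A)$ and fresh \emph{nulls} elsewhere. The chase satisfies $\fk$, and maps homomorphically into every superset of $\sel$ that satisfies $\fk$.

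\begin{theorem}[\cite{Ros}]\label{thm:fc}
Let $Q$ be a union of Boolean conjunctive queries and $\Sigma$ a finite set of inclusion dependencies. If a database has a possibly infinite superset that satisfies $\Sigma$ and falsifies $Q$, then it has a finite one.
\end{theorem}

Constants in $Q$ cause no difficulty, since they can be marked by fresh unary relations.

\subsection{CQA for Primary and Foreign Keys}

A \emph{$\oplus$-repair} of $\db$ is a key-consistent database $\rr$ satisfying $\fk$ whose symmetric difference with $\db$ is inclusion-minimal among such databases. We assume that $\db$ uses only relations of $q$, as other relations do not affect the answer. All reductions are polynomial-time many-one reductions.

\section{Kernels and Interference}\label{sec:kernel}

Consider $\{N(\ul{u,x},y,c),\ O(\ul{u,y})\}$ with $N[1,3]\to O$, where $c$ is a constant. A repair can avoid the fact $N(\ul{e,a},b,c)$ by keeping a key-equal fact $N(\ul{e,a},b',d)$, which is in no embedding. It must then contain $O(\ul{e,b'})$, and this fact may complete an embedding through another $N$-block. So the insertion acts at a distance, but only among embeddings with the same value of $u$. We will treat such a foreign key like an attacking atom, with $\{u\}$ in the role of $F^+$.

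\subsection{Kernels}

For a foreign key $\sigma$ with source $N$, let
\begin{itemize}[nosep]
\item $K_\sigma$ be the set of variables at the key positions of $N$ that $\sigma$ uses,
\item $P_\sigma$ be the set of non-key positions of $N$ that $\sigma$ uses, and
\item $D_\sigma=\cl_{\{N\}}(K_\sigma)$.
\end{itemize}
Call $\sigma$ \emph{void} if $\vars(O_\sigma)\subseteq D_\sigma$. Every weak foreign key is void.

\begin{definition}[Kernel]
A pair $(q,\fk)$ with $\fk$ about $q$ is a \emph{kernel} if every target is all-key, no target is a source, and no foreign key is void. The targets are the \emph{open} atoms, and the other atoms are the \emph{choice} atoms.
\end{definition}

To turn an arbitrary pair into a kernel, we identify the atoms that can be matched by inserted facts with arbitrary non-key values.

\begin{definition}[Generic set]\label{def:generic}
A set $W\subseteq q$ is \emph{generic} if the following hold.
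\begin{enumerate}[label=(G\arabic*),nosep]
\item Every non-key position of an atom of $W$ holds a variable that occurs at no other non-key position of $q$ and in no atom outside $W$. We say that the atom \emph{creates} this variable.
\item The relation ``creates a key variable of'' has no cycles or loops on $W$.
\item If $G\in W$ has created variables in its key, then $\fk^*$ has a foreign key into $G$ from the creator of one of them.
\end{enumerate}
\end{definition}

By (G1), a generic set contains every atom in which one of its created variables occurs. Hence a union of generic sets is generic, and there is a largest generic set $W^*$. Its \emph{roots} are its atoms with no created variable in the key. The \emph{kernel of $(q,\fk)$} is computed in three steps.
\begin{enumerate}[nosep]
\item Delete the non-roots of $W^*$, and replace each root $G$ by the all-key atom $\bar G$ formed by its key terms.
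\item Take as foreign keys the members of $\fk^*$ that lead from $q\setminus W^*$ to a root.
\item Delete the foreign keys that are void in the resulting pair.
\end{enumerate}

\begin{lemma}\label{lem:kernel}
$\cert(q,\fk)$ and the problem of its kernel reduce to each other, and both are in $\coNP$.
\end{lemma}

In a kernel, we view $\sigma(A)$ as an open fact and call it a \emph{reference} of $A$. For a finite set $I$ of open facts that includes those of $\db$, let $\db[I]$ be the set of choice facts of $\db$ whose references all lie in $I$. A \emph{state} is the union of such an $I$ with a key repair of $\db[I]$. A \emph{solution} is a state that falsifies $q$.

\begin{lemma}\label{lem:state}
For a kernel, $\db$ is a ``no''-instance if and only if it has a solution.
\end{lemma}

Adding a fact to $I$ has two opposite effects. It offers new choices within blocks, and it allows new embeddings.

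\subsection{Interference}

Fix a kernel and a foreign key $\sigma$ with source $N$. Let $q_N$ consist of all atoms except $N$ and the atoms that $N$ references. A variable is \emph{private} to $N$ if it occurs exactly once in $N$ and does not occur in $q_N$. Let $V_\sigma$ be the set of variables reachable from a variable at a position of $P_\sigma$ by a path in $q_N$ that avoids $D_\sigma$. The path may consist of a single variable.

\begin{definition}[Types of foreign keys]
The foreign key $\sigma$ is \emph{local} if $\key(N)\subseteq D_\sigma$. It is \emph{interfering} if it is not local and at least one of the following holds:
\begin{enumerate}[label=(I\arabic*),nosep]
\item some non-key position of $N$ outside $P_\sigma$ does not hold a private variable;
\item $V_\sigma\cap\key(N)\neq\emptyset$.
\end{enumerate}
In the remaining case it is \emph{transparent}.
\end{definition}

\begin{definition}[Extended attack graph]
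The \emph{nodes} are the choice atoms and the interfering foreign keys. For a choice atom $F$, put $\at(F)=F$ and $D_F=F^+$. For an interfering $\sigma$, put $\at(\sigma)=O_\sigma$. The \emph{zone} $Z_\alpha$ of a node $\alpha$ is the set of variables reachable from $\vars(\at(\alpha))$ by a path in $q$ that avoids $D_\alpha$. The node \emph{attacks} every atom that has a variable in $Z_\alpha$. There is an edge $\alpha\to\beta$ if $\alpha\neq\beta$ and $\alpha$ attacks $\at(\beta)$. We write $\alpha\leftrightarrow\beta$ if there are edges in both directions.
\end{definition}

Two more notions describe insertions that come together.

\begin{definition}[Absorption and relays]
Let $\sigma$ be interfering. It \emph{absorbs} an open atom $O$ if some foreign key $\pi$ from $N_\sigma$ to $O$ has $K_\pi\subseteq D_\sigma$ and $P_\pi\subseteq P_\sigma$.

A \emph{relay} from $\sigma$ is a sequence $O_0,H_1,O_1,\dots,H_m,O_m$ with $m\ge0$ and $O_0=O_\sigma$, in which each $H_h$ is a choice atom that references and attacks both $O_{h-1}$ and $O_h$. The relay \emph{ends} in $O_m$.
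\end{definition}

\section{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $q$ be a self-join-free Boolean conjunctive query and $\fk$ a set of foreign keys about $q$. Then $\cert(q,\fk)$ is $\coNP$-complete if the kernel of $(q,\fk)$ has one of the following:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item choice atoms $F\leftrightarrow G$ with $\cl(\key(F))\ne\cl(\key(G))$;
\item interfering foreign keys $\sigma\leftrightarrow\sigma'$, neither of which absorbs the target of the other;
\item an interfering foreign key $\sigma$, a relay from $\sigma$ that ends in $O$, and a choice atom $G$ in the strong component of $\sigma$ that attacks $O$ but does not reference it.
\end{enumerate}
Otherwise $\cert(q,\fk)$ is in $\PT$.
\end{theorem}

The theorem follows from Lemma~\ref{lem:kernel} and Lemmas~\ref{lem:hard} and~\ref{lem:easy} below. The kernel is computable and the three conditions are checked by graph searches, so Theorem~\ref{thm:intro} follows as well.

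\begin{example}
The pairs $(q_0,\fk_i)$ of the introduction are kernels. In each of them, $\sigma=R[2]\to O$ is the only interfering foreign key, and its strong component is $\{\sigma,R,S\}$. Neither (H1) nor (H2) holds. The atom $R$ attacks $O$ and $E$, while $S$ attacks $E$ but not $O$. Under $\fk_1$ all relays end in $O$, so (H3) fails. Under $\fk_2$ the relay $O,R,E$ and the atom $S$ give (H3). Under $\fk_3$ the atom $S$ references $E$, and (H3) fails again.
\end{example}

\begin{example}
Let $N(\ul{u,v,x},y,c)$ reference $O_1(\ul{u,y})$ and a second atom $O_2$, and let the query consist of these three atoms. If the second atom is $O_2(\ul{u,v,y})$, then its foreign key absorbs $O_1$, and the problem is in $\PT$. If it is $O_2(\ul{v,y})$, then (H2) holds. In both cases the ordinary attack graph is acyclic.
\end{example}

\section{coNP-Hardness}\label{sec:hard}

\begin{lemma}\label{lem:hard}
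If a kernel $(q,\fk)$ satisfies \textup{(H1)}, \textup{(H2)}, or \textup{(H3)}, then $\cert(q,\fk)$ is $\coNP$-hard.
\end{lemma}

An interfering foreign key lets one block demand that at least one of several open facts be inserted. For hardness we also need to forbid two insertions from occurring together. Under (H2), a single embedding does this. Under (H3), it takes a chain of embeddings. For $(q_0,\fk_2)$ the chain consists of the facts
\begin{gather*}
R(\ul a,b_1),\ R(\ul a,b),\ R(\ul{a'},b),\ R(\ul{a'},b_2),\qquad O(\ul b),\\
S(\ul{b_1},a),\ S(\ul b,a),\ S(\ul b,a'),\ S(\ul{b_2},a'),\qquad E(\ul{a,b_1}),\ E(\ul{a',b_2}).
\end{gather*}
A solution that contains $O(\ul{b_1})$ must choose $R(\ul a,b)$. It therefore contains $E(\ul{a,b})$ and must choose $S(\ul b,a')$. It can stop there, because both $R$-facts with key $a'$ lack a reference. By symmetry, $O(\ul{b_2})$ forces $S(\ul b,a)$. So each of the two insertions is possible, but they exclude each other. Appendix~\ref{app:hard} gives the general construction.

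\section{Polynomial-Time Solvability}\label{sec:easy}

\begin{lemma}\label{lem:easy}
If a kernel $(q,\fk)$ satisfies none of \textup{(H1)}, \textup{(H2)}, \textup{(H3)}, then $\cert(q,\fk)$ is in $\PT$.
\end{lemma}

The algorithm handles the strong components of the extended attack graph in topological order, and calls itself for the later ones. Within a component, it starts from the set $I$ of all open facts that might be inserted. If $I$ yields no solution, it uses Theorem~\ref{thm:kw} to extract a minimal family of partial embeddings that cannot all be avoided. From this family it either rejects, or finds an open fact that no solution needs, removes it from $I$, and repeats.

Permanent removal is justified for open atoms at the end of a relay, and for components with at most one choice atom. Mixed foreign keys also produce other open atoms, such as $E$ in $(q_0,\fk_1\cup\{S[2,1]\to E\})$. Their facts are handled by a greatest fixpoint, which is recomputed in every round. Appendix~\ref{app:easy} gives the details.

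\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows that the dichotomy for primary keys survives the addition of any foreign keys about the query. Condition (H1) is the known source of hardness. Foreign keys add two more: (H2), where two insertions are independent, and (H3), where an insertion is independent of a choice that attacks it.

Several questions are not addressed here. We do not classify the tractable cases into smaller complexity classes, and the degree of our polynomial depends on the query. Both remaining assumptions are used throughout the proofs. Self-join-freeness lets us treat each relation as one atom. The assumption that $\fk$ is about $q$ ensures that the image of every embedding satisfies $\fk$.

\appendix

\section{Helping Notions and Lemmas}\label{app:help}

Fix a kernel. For a node $\alpha$, put $C_\alpha=Z_\alpha\cup D_\alpha$. Any two variables of $Z_\alpha$ are joined by a path inside $Z_\alpha$.

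\begin{lemma}\label{lem:zone}
Let $\alpha$ be a node.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $C_\alpha$ contains the variables of $\at(\alpha)$ and of every atom that $\alpha$ attacks, and $\cl(C_\alpha)=C_\alpha$.
\item The complement of $Z_\alpha$ is closed under the dependency of every atom other than $\alpha$.
\item \textup{(Gluing.)} Let $\theta,\theta'$ agree on $D_\alpha$. The valuation that equals $\theta'$ on $Z_\alpha$ and $\theta$ elsewhere agrees with $\theta'$ on every atom with variables in $C_\alpha$, and with $\theta$ on every atom that $\alpha$ does not attack.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part of (a), and (c), are immediate. The set $D_\alpha$ is closed under the dependency of every atom other than $\alpha$; for an interfering $\sigma$ this uses $\key(N_\sigma)\not\subseteq D_\sigma$. An atom with key in $C_\alpha$ is attacked or has its key in $D_\alpha$, which completes (a). If an attacked atom other than $\alpha$ had its key outside $Z_\alpha$, then its key, and so all its variables, would lie in $D_\alpha$. This is impossible, which gives (b).
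\end{proof}

\begin{lemma}\label{lem:transparent}
Let $\sigma$ be local or transparent, with source $N$. Then $N$ attacks $O_\sigma$. If $\sigma$ is transparent, then $V_\sigma\subseteq Z_N$, and no choice atom $G\ne N$ attacked by $N$ has $\key(N)\subseteq\cl(\key(G))$.
\end{lemma}
\begin{proof}
If $\sigma$ is local, then $D_\sigma=N^+$, and $N$ attacks $O_\sigma$ because $\sigma$ is not void.

Let $\sigma$ be transparent. Open atoms have trivial dependencies. So, as in Lemma~\ref{lem:zone}, both the complement of $V_\sigma$ and the set $V_\sigma\cup D_\sigma$ are closed under the dependencies of all atoms other than $N$. The first set contains $\key(N)$. Hence $V_\sigma$ misses $N^+$ and lies in $Z_N$. It contains a variable of $O_\sigma$, since $\sigma$ is not void.

Every variable of $N$ outside $N^+$ is private or in $V_\sigma$. Since $D_\sigma\subseteq N^+$, induction along paths shows the same for every variable of $Z_N$. An attacked choice atom $G\neq N$ therefore has its variables in $V_\sigma\cup D_\sigma$. This set does not contain $\key(N)$, so it is closed under all dependencies and contains $\cl(\key(G))$.
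\end{proof}

The next lemma uses the following property, which holds whenever (H3) fails:
\begin{equation}\tag{$*$}
\text{if $F\leftrightarrow\sigma$ for a choice atom $F$ and an interfering $\sigma$, then $F$ references $O_\sigma$.}
\end{equation}

\begin{lemma}\label{lem:comp}
Assume $(*)$, and that \textup{(H1)} and \textup{(H2)} fail. Then the following hold within each strong component.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item All choice atoms $F$ have the same set $\cl(\key(F))$, and it contains $\vars(\at(\beta))$ for every node $\beta$. If there are several choice atoms, each attacks another one.
\item $\vars(\at(\beta))\subseteq C_\alpha$ for all nodes $\alpha,\beta$.
\item $\key(F)\not\subseteq D_\sigma$ for every choice atom $F$ and every interfering $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: if $\alpha\to\beta$ and $\beta\not\to\alpha$, then $Z_\beta\subseteq Z_\alpha$.}
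The set $D_\alpha$ is derived from variables of $\at(\alpha)$, and these lie outside $Z_\beta$. If $\beta$ is an atom, the derivation does not use it, since $\vars(\beta)\not\subseteq D_\alpha$. By Lemma~\ref{lem:zone}(b), $D_\alpha$ misses $Z_\beta$. As $\alpha$ attacks $\at(\beta)$, the claim follows.

\emph{Step 2: any two nodes of a component are linked}, that is, joined by a path of two-way edges. Otherwise take a shortest directed cycle whose nodes are not all linked. It contains $\alpha\to\beta\to\gamma$ with $\alpha,\beta$ not linked, so $\gamma\ne\alpha$. Step~1 gives $\alpha\to\gamma$, and by minimality $\gamma$ is linked to $\alpha$. Any edge from $\beta$ to a node $\delta$ linked to $\alpha$ is one-way, so by Step~1, $\beta$ attacks everything that $\delta$ attacks. Following the two-way path from $\gamma$ to $\alpha$ yields $\beta\to\alpha$, a contradiction.

\emph{Step 3: shortcuts.} Say that $\alpha$ \emph{carries} $\sigma$ if $\alpha$ is an atom that references $O_\sigma$, or a foreign key that absorbs $O_\sigma$. In the first case $\vars(O_\sigma)\subseteq\vars(\alpha)$, and in the second $\vars(O_\sigma)\subseteq\vars(\at(\alpha))\cup D_\alpha$. Suppose that $\alpha\leftrightarrow\sigma\leftrightarrow\beta$, where $\alpha\ne\beta$ both carry $\sigma$. We show $\alpha\to\beta$; then $\alpha\leftrightarrow\beta$ by symmetry.

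Take $v\in Z_\alpha\cap\vars(O_\sigma)$. If $v$ occurs in $\at(\beta)$, we are done. Otherwise $\beta$ is a foreign key and $v\in D_\beta$. The derivation of $D_\beta$ from $K_\beta$ does not use $\alpha$, for that would give $\vars(O_\sigma)\subseteq\vars(\alpha)\subseteq D_\beta$, although $\beta\to\sigma$. By Lemma~\ref{lem:zone}(b), $Z_\alpha$ meets $K_\beta\subseteq\vars(\at(\beta))$.

\emph{Step 4: conclusion.} Put $Y_\alpha=\cl(\vars(\at(\alpha)))$. If $\alpha$ carries $\sigma$, then $Y_\sigma\subseteq Y_\alpha$. Take a shortest two-way path from $\alpha$ to $\beta$. By our assumptions, each edge can be given one of three labels: \emph{flat} (it joins two atoms with equal $Y$), \emph{down} (its first node carries the second), or \emph{up} (the second carries the first). A down edge ends in a foreign key, so by Step~3 only a down edge can follow it. Hence some node $\gamma$ on the path has $Y_\gamma\supseteq Y_\alpha\cup Y_\beta$.

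If $\alpha$ is an atom, the path consists of flat edges followed by down edges. This gives (a), and also (b) for this $\alpha$, since $Y_\alpha\subseteq C_\alpha$. If $\alpha$ is a foreign key, then $Z_\alpha$ meets $Y_\alpha\subseteq Y_\gamma$. By Lemma~\ref{lem:zone}(b), $\alpha$ attacks $\at(\gamma)$, so $Y_\beta\subseteq Y_\gamma\subseteq C_\alpha$. Finally, $\key(F)\subseteq D_\sigma$ would make $\sigma$ void by (a).
\end{proof}

\section{Proofs for Section~\ref{sec:kernel}}

A \emph{selection} is a key-consistent set $\sel\subseteq\db$. Let $\db^{\sel}$ be the set of facts of $\db$ that are not key-equal to a different fact of $\sel$. Call $\sel$ \emph{good} if $\db^{\sel}\cup\chase(\sel)$ falsifies $q$.

\begin{lemma}\label{lem:selection}
Let $\fk$ be about $q$. Then $\db$ is a ``no''-instance if and only if it has a good selection.
\end{lemma}
\begin{proof}
Let $\rr$ be a $\oplus$-repair that falsifies $q$, and put $\sel=\rr\cap\db$. Suppose that $\sel$ is not good. Mapping the chase into $\rr$ gives an embedding $\theta$ in $\db^{\sel}\cup\rr$. Obtain $\rr'$ from $\rr$ by inserting $\theta(q)$ and deleting the other facts that are key-equal to a fact of $\theta(q)$. Then $\rr'$ is key-consistent. It satisfies $\fk$, because $\theta(q)$ does and no key value was lost. Also $\sel\subseteq\rr'\subseteq\rr\cup\db$. Minimality gives $\rr'=\rr$, so $\rr$ satisfies $q$, a contradiction.

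Conversely, let $\sel$ be good. Store $\db^{\sel}$ in fresh copies of the relations, and let $Q$ be the union of all queries obtained from $q$ by replacing some relations with their copies. Theorem~\ref{thm:fc} yields a finite $M\supseteq\sel$ satisfying $\fk$ such that $\db^{\sel}\cup M$ falsifies $q$. Keep one fact in each block of $M$, preferring the facts of $\sel$. This preserves $\fk$. Some $\oplus$-repair $\rr$ has $M\cap\db\subseteq\rr\subseteq M\cup\db$. It contains $\sel$, so $\rr\subseteq\db^{\sel}\cup M$, and $\rr$ falsifies $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
Here $\chase(\sel)$ consists of $\sel$ and its references. Given a good $\sel$, let $I$ consist of these references and the open facts of $\db$. Extend the choice facts of $\sel$ to a key repair of $\db[I]$. The resulting state lies in $\db^{\sel}\cup\chase(\sel)$, so it is a solution.

Given a solution with open facts $I$ and choice facts $\sel$, consider an embedding in $\db^{\sel}\cup I$. The references of its choice facts are among its open facts. So its choice facts lie in $\db[I]$, and hence in $\sel$. This is impossible, so $\sel$ is good.
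\end{proof}

This proof also applies when void foreign keys are present, and when an all-key atom without foreign keys is regarded as open.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
\emph{Steps 1 and 2.} Give each non-root of $W^*$ a parent as in (G3). By (G2) this defines a forest. Let $q_G$ be the subtree at $G$. The key variables of a non-root occur in its parent. Following a variable upwards, we therefore either meet its creator, or reach a root that has it in its key. It follows that each variable of $q_G$ lies in $\key(G)$, or is created in $q_G$ and occurs only there.

Given $\db$, let $\db^\circ$ contain the facts of $\db$ for $q\setminus W^*$, and the fact $\nu(\bar G)$ for every root $G$ and every embedding $\nu$ of $q_G$ in $\db$. We show that $\db$ has a good selection if and only if $\db^\circ$ has one.

Let $\sel$ be good for $\db$. We first prove the following for $G\in W^*$, by induction on the height of $G$.
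\begin{quote}
A valuation $\nu$ of $\key(G)$ extends to an embedding of $q_G$ in $\db^{\sel}\cup\chase(\sel)$ if (i)~$\chase(\sel)$ has a $G$-fact with the key given by $\nu$, or (ii)~$\nu$ extends to an embedding of $q_G$ in $\db$.
\end{quote}
In case (i), map $G$ to that fact, as (G1) and (G2) permit. Case (i) then applies to the children, because the chase satisfies $\fk^*$. In case (ii), if the $G$-fact of the embedding is in $\db^{\sel}$, keep it and apply (ii) to the children. Otherwise $\sel$ has a key-equal fact, and (i) applies. The extensions for different children are compatible, since their subtrees share only variables of $G$.

Consequently, if the restriction of $\sel$ to $q\setminus W^*$ were not good for $\db^\circ$, the witnessing embedding would extend over all trees, and $\sel$ would not be good for $\db$.

Conversely, let $\sel$ be good for $\db^\circ$. We may assume that it has only facts for $q\setminus W^*$. Suppose that $\mu$ embeds $q$ in $\db^{\sel}\cup\chase(\sel)$. Let $W$ be the set of atoms mapped outside $\db^{\sel}$, and fix a chase node for each of them. The chase has the following properties.
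\begin{itemize}[nosep]
\item Each null occurs at exactly one non-key position, in the node that introduces it. Otherwise it occurs only in descendants of that node.
\item Since $\fk$ is about $q$, all positions at which a given null occurs hold the same term in $q$. So if $\mu(z)$ is a null, it is introduced by the image of an atom with $z$ at a non-key position.
\item If all key values of a node are inherited from a proper ancestor $A$, then its key is $\sigma(A)$ for some $\sigma\in\fk^*$. This follows by composing the foreign keys on the branch from the bottom up.
\end{itemize}
The first property gives (G1) and (G2) for $W$. The other two give (G3), if we take the ancestor that introduces the most recent null of the key. So $W\subseteq W^*$.

Now let $G$ be a root. If $q_G$ misses $W$, then $\mu(\bar G)\in\db^\circ$. Otherwise take $G'\in q_G\cap W$ whose node has least depth. Its key has no null, since the creator would lie in $q_G\cap W$ at smaller depth. So its key is $\sigma(A)$ for some $A\in\sel$ and $\sigma\in\fk^*$. The key variables of $G'$ then occur outside $W^*$. Hence $G'=G$, and $\mu(\bar G)$ is a reference of $A$. Thus $\mu$ shows that $\sel$ is not good for $\db^\circ$, a contradiction.

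This gives one reduction. For the other, discard the $\bar G$-facts that do not match the atom $\bar G$; they are in no embedding. Replace each remaining $\bar G$-fact by an image of $q_G$ with that key and with fresh values for the created variables. The map $\db\mapsto\db^\circ$ undoes this replacement.

\emph{Step 3.} Let $\sigma$ be void, with source $N$ and target $O$. We keep regarding $O$ as open. A selection that is good for $\fk$ is good for $\fk\setminus\{\sigma\}$. Conversely, take a solution $\rr$ for $\fk\setminus\{\sigma\}$, with open facts $I$, that has the fewest $N$-facts $A$ with $\sigma(A)\notin I$. Let $\db[I]$ refer to all of $\fk$, and let $\sel$ consist of the choice facts of $\rr$ whose block meets $\db[I]$. We show that $\sel$ is good for $\fk$.

Suppose that $\mu$ is an embedding in $\db^{\sel}\cup\chase(\sel)$. Assume first that $\mu(O)\notin I$. Then $\mu(O)=\sigma(A)$ for some $A\in\sel$. Replace $A$ in $\rr$ by a key-equal fact of $\db[I]$. By minimality, this creates an embedding $\theta$ through the new fact. The other choice facts of $\theta$ are in $\sel$. Now $\mu$ and $\theta$ agree on $K_\sigma$. As the choice facts of $\mu$ lie in $\db^{\sel}$, they agree on $D_\sigma\supseteq\vars(O)$. So $\mu(O)=\theta(O)\in I$, against the assumption. Thus all open facts of $\mu$ lie in $I$. Its choice facts then lie in $\db[I]$, hence in $\sel$, and $\rr$ satisfies $q$. This is a contradiction.

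Finally, for a kernel a good selection can be guessed and checked in polynomial time.
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

Under (H1), $\cert(q)$ is $\coNP$-hard by Theorem~\ref{thm:kw}. As usual, we may repeatedly delete any block that has a fact in no embedding, without changing the answer to $\cert(q)$. Afterwards every fact has its references in $\db$. The states are then the key repairs of $\db$ with additional open facts, so $\cert(q,\fk)$ has the same answer. From now on, assume that (H1) fails.

\subsection{The Construction}

We reduce from the following colouring problem. The input is a bipartite graph with some \emph{demands}. A left demand is a set of edges with a common left endpoint, and a right demand is a set of edges with a common right endpoint. The task is to colour the edges $\mathsf L$ or $\mathsf R$ so that every left demand has an $\mathsf L$-edge and every right demand has an $\mathsf R$-edge.

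This problem is $\mathsf{NP}$-hard. Given a CNF formula with no variable twice in a clause, put the variables on the left and the clauses on the right, with one edge for each occurrence. The occurrences in a clause form a right demand. Any two opposite occurrences of a variable form a left demand. The colour $\mathsf R$ marks literals that are made true.

We choose nodes $\alpha_0,\dots,\alpha_{n+1}$, and \emph{marked} open atoms for each \emph{stage} $k\in\{0,\dots,n\}$.

\emph{Case A: (H2) holds.} Take $n=0$, $\alpha_0=\sigma$, and $\alpha_1=\sigma'$. Mark $O_\sigma$ and $O_{\sigma'}$ at stage $0$.

\emph{Case B: (H2) fails and (H3) holds.} If $(*)$ fails, take a witness $G\leftrightarrow\sigma$ and the relay with $m=0$. Otherwise Lemma~\ref{lem:comp} applies, and we take a witness of (H3) with a shortest relay. Then consecutive atoms $H_h$ are distinct. They attack each other, and $H_1\leftrightarrow\sigma$, so they all lie in the component of $\sigma$. By Lemma~\ref{lem:comp}, $\sigma$ attacks $G$. So $(*)$ gives $m\geq1$, and $\key(G)\subseteq\cl(\vars(H_m))$. In both situations let $n=2m+1$ and
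\[
\alpha_0,\dots,\alpha_{n+1}\;=\;\sigma,\ H_1,\dots,H_m,\ G,\ H_m,\dots,H_1,\ \sigma.
\]
Mark $O_h$ at stages $h$ and $n-h$. No atom of the sequence has its key in $D_\sigma$. Each $H_h$ is attacked by both of its neighbours in the sequence, and differs from them.

In both cases, an atom marked at stage $k$ is attacked by $\alpha_k$ and $\alpha_{k+1}$.

We build \emph{copies} of $q$, indexed by triples $(a,b,k)$:
\begin{itemize}[nosep]
\item $(i,j,k)$ for each edge $e=(i,j)$ and $0\le k\le n$, also written $(e,k)$;
\item $(i,d,-1)$ for each left demand $d$ at $i$;
\item $(d,j,n+1)$ for each right demand $d$ at $j$.
\end{itemize}
For $0\le c\le n+1$, \emph{cut} $c$ lies between stages $c-1$ and $c$. A variable \emph{passes} this cut if it is in $D_{\alpha_c}$. In copy $(a,b,k)$, the variable $v$ gets the new constant $(v,T,a',b')$. Here $T$ is the largest interval of stages around $k$ within which $v$ passes all cuts. We put $a'=*$ if $T$ contains $n$ and $n+1$, and $a'=a$ otherwise. We put $b'=*$ if $T$ contains $-1$ and $0$, and $b'=b$ otherwise.

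Two copies $(a_1,b_1,k_1)$ and $(a_2,b_2,k_2)$ thus agree on $v$ exactly if $v$ passes all cuts in their \emph{range}. The range is the interval that consists of the cuts between $k_1$ and $k_2$, all cuts $c\le\max(k_1,k_2,0)$ if $b_1\ne b_2$, and all cuts $c>\min(k_1,k_2,n)$ if $a_1\ne a_2$.

The facts of the copies are called \emph{proper}. The fact of a marked atom in a copy $(e,k)$ is \emph{withheld}. It belongs to no other copy, since the range would contain cut $k$ or cut $k+1$.

For each left demand $d$ at $i$ and each $e\in d$, we add an \emph{escape fact} for $N_\sigma$. It takes its key from copy $(i,d,-1)$, its values at $P_\sigma$ from copy $(e,0)$, and distinct fresh constants elsewhere. Since $K_\sigma\subseteq D_\sigma$, its $\sigma$-reference is the withheld $O_\sigma$-fact of $(e,0)$. Right demands get escape facts symmetrically, using $\alpha_{n+1}$. The database $\db$ consists of the escape facts and the proper facts that are not withheld.

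\subsection{Correctness}

\begin{claim}\label{cl:blocks}
The only blocks with more than one fact are the following.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For each demand, a block with its escape facts and one proper fact. No other copy meets this block.
\item For each edge $e$ and $1\le c\le n$, a block $B_{e,c}$ with two $\alpha_c$-facts: the \emph{left} one from $(e,c-1)$ and the \emph{right} one from $(e,c)$. For $c\neq m+1$, no other copy meets this block. For $c=m+1$, the left fact occurs only in copies $(e,k)$ with $k\le m$, and the right fact only in those with $k>m$.
\end{enumerate}
\end{claim}
\begin{proof}
The description in (a) holds because an interfering foreign key is not local. Suppose that two copies have different key-equal $F$-facts. Then $\key(F)$ passes every cut of their range, and $\vars(F)$ does not. So $F=\alpha_c$ for some cut $c$ in the range. Since $\key(F)\not\subseteq D_\sigma$, the range omits cuts $0$ and $n+1$, and the two copies belong to one edge. If $c\ne m+1$, then $\key(F)$ passes neither adjacent cut, so the range is $\{c\}$. Conversely, the $\alpha_c$-facts of $(e,c-1)$ and $(e,c)$ are key-equal, and they differ because $Z_{\alpha_c}\neq\emptyset$. Comparing any copy that meets their block with these two copies gives (b).
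\end{proof}

\emph{From a solution to a colouring.} Let $\rr$ be a solution. Colour $e$ with $\mathsf L$ if $\rr$ contains the $O_\sigma$-fact of $(e,0)$, and with $\mathsf R$ otherwise. The copy of a demand lies in $\db$, and all its blocks but one are singletons. So $\rr$ contains an escape fact for each demand. It remains to show that $\rr$ cannot contain both the $\at(\alpha_0)$-fact of $(e,0)$ and the $\at(\alpha_{n+1})$-fact of $(e,n)$.

In Case A, $\rr$ would then contain the whole copy $(e,0)$. In Case B, assume by symmetry that $\rr$ does not contain the right fact of $B_{e,m+1}$. Suppose that, for some $k\le m$, $\rr$ contains all open facts of $(e,k)$ and, if $k>0$, the right fact of $B_{e,k}$. This holds for $k=0$. Then $\rr$ meets every block of $(e,k)$. To avoid this copy, it must contain the right fact of $B_{e,k+1}$. If $k<m$, that fact references the withheld fact of $(e,k+1)$, and we continue with $k+1$. At $k=m$ we have a contradiction.

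\emph{From a colouring to a solution.} For each left demand, choose the escape fact of an $\mathsf L$-edge, and for each right demand that of an $\mathsf R$-edge. In Case B, also choose the right facts of $B_{e,1},\dots,B_{e,m+1}$ for each $\mathsf L$-edge $e$, and the left facts of $B_{e,m+1},\dots,B_{e,n}$ for each $\mathsf R$-edge $e$. Let $I$ consist of the open facts of $\db$ and the references of the chosen facts. Extend the chosen facts to a state $\rr$ with open facts $I$.

\begin{claim}\label{cl:absent}
Let $e$ be an $\mathsf L$-edge. In Case A, the $O_{\sigma'}$-fact of $(e,0)$ is not in $I$. In Case B, the withheld fact of $(e,k)$ is not in $I$ for $k>m$.
\end{claim}
\begin{proof}
A proper fact references only facts of its own copy, and $G$ does not reference $O_m$. So it suffices to consider escape facts. A withheld fact of $(i,j,k)$ has a value whose interval starts at $k$ and which records $j$. It also has a value whose interval ends at $k$ and which records $i$. Hence the only withheld facts that a left escape fact for an edge $e'$ can reference are those of $(e',0)$. Symmetrically, a right escape fact for $e'$ can reference only those of $(e',n)$, and none was chosen for $e$.

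In Case A, $\sigma$ does not absorb $O_{\sigma'}$. So every reference of a left escape fact into $O_{\sigma'}$ contains a fresh constant or a value with interval $\{-1\}$, and is not withheld.
\end{proof}

Suppose that $\mu$ is an embedding in $\rr$.

\begin{claim}
All facts of $\mu$ are proper.
\end{claim}
\begin{proof}
Every open fact of $\mu$ is a reference of one of its choice facts. By symmetry, it therefore suffices to exclude that $\mu(N)$ is a left escape fact, where $N=N_\sigma$.

Under (I1), $\mu$ sends a term that is not a private variable to a fresh constant. This constant occurs once in the escape fact, and otherwise only in its references. That is impossible.

Under (I2), a path in $q_N$ avoiding $D_\sigma$ leads from a variable whose value has an interval starting at $0$ to one whose value has interval $\{-1\}$. So some fact of an atom of $q_N$ has, at two variables outside $D_\sigma$, one value with interval $\{-1\}$ and one without. No proper fact does. Neither does a right escape fact or one of its references, as these have no value with interval $\{-1\}$. Left escape facts and their references do not belong to atoms of $q_N$.
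\end{proof}

For each atom, fix a copy that provides its fact under $\mu$. The value of a variable of $Z_{\alpha_c}$ reveals on which side of cut $c$ its copy lies. Since $Z_{\alpha_c}$ is connected, all atoms attacked by $\alpha_c$ have their copies on the same side of cut $c$. For cut $0$ this is the right side, because $\sigma$ attacks $N_\sigma$ and $\rr$ omits the proper fact of each demand block. For cut $n+1$ it is the left side. Hence there is $k\in\{0,\dots,n\}$ such that the side is right for cut $k$ and left for cut $k+1$.

The values on $Z_{\alpha_k}$ then record the second index of their copies, so by connectivity this index is the same for all atoms attacked by $\alpha_k$. Likewise, the first index is the same for all atoms attacked by $\alpha_{k+1}$. So all atoms attacked by both nodes take their facts from a single copy $(e,k)$. These include the marked atoms. Assume by symmetry that $e$ is an $\mathsf L$-edge. By Claim~\ref{cl:absent}, we are in Case B and $k\le m$.

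We show that $\mu$ uses the left fact of $B_{e,k+1}$, which is not in $\rr$. If $k<m$ or $m=0$, the atom $\alpha_{k+1}$ is attacked by $\alpha_k$ and by itself, and we are done. Let $k=m\ge1$. Then $\mu$ agrees with $(e,m)$ on $H_m$. The set $\key(G)$ is derivable from $\vars(H_m)$ through atoms other than $H_m$ and $G$, and the blocks of these atoms in $(e,m)$ are singletons by Claim~\ref{cl:blocks}. So $\mu(G)\in B_{e,m+1}$. Its copy lies to the left of cut $m+1$, so it is the left fact.

This contradiction shows that $\rr$ is a solution, and proves Lemma~\ref{lem:hard}.\qed

\section{Proofs for Section~\ref{sec:easy}}\label{app:easy}

Fix a kernel that satisfies none of (H1), (H2), (H3). Then Lemma~\ref{lem:comp} applies.

\subsection{Levels}

Number the strong components $1,\dots,L$ so that no edge leads to a smaller number. This gives each node a \emph{level}. The \emph{owner} of a foreign key $\sigma$ is $\sigma$ itself if it is interfering, and $N_\sigma$ otherwise. The owner $\alpha$ attacks $O_\sigma$ (see Lemma~\ref{lem:transparent}), and $\vars(O_\sigma)\subseteq\vars(\at(\alpha))$. So the owners of all foreign keys into an open atom $O$ have the same level, which we take as the level of $O$. We obtain the following.
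\begin{itemize}[nosep]
\item A node attacks no atom of smaller level.
\item The level of a source is at least that of its target, with equality if the source attacks the target.
\item In particular, a relay from $\sigma$ stays in the level of $\sigma$.
\end{itemize}

An \emph{$i$-instance} is a database $\db$ whose part $\db_<$ on the levels below $i$ is key-consistent. Its states and solutions are defined using only the foreign keys into levels $\ge i$, with all atoms of smaller level treated as choice atoms. So every state contains $\db_<$. Syntactic notions still refer to the whole kernel.

A \emph{prefix} is the image $\pp\subseteq\db_<$ of an embedding of the atoms of level below $i$. Put $\db_\pp=(\db\setminus\db_<)\cup\pp$. If $\db$ has a solution, then so does each $\db_\pp$.

\begin{proposition}\label{prop:levels}
For $1\le i\le L+1$, the following hold for $i$-instances $\db$.
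\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item It is decidable in polynomial time whether $\db$ has a solution.
\item If $\db_\pp$ has a solution for every prefix $\pp$, then $\db$ has a solution.
\end{enumerate}
\end{proposition}

By Lemma~\ref{lem:state}, part (a) for $i=1$ is Lemma~\ref{lem:easy}. We prove the proposition by downward induction. For $i=L+1$ the only state is $\db$, and both parts are clear. For the rest of this appendix, assume the proposition for $i+1$ and fix an $i$-instance $\db$.

\subsection{Hard Tuples and Cores}

Let $\cS$ be the possibly empty set of choice atoms of level $i$, and let $W$ be the set of variables of all atoms of level $i$. By Lemma~\ref{lem:comp},
\begin{equation}\label{eq:W}
W\subseteq C_\alpha\ \text{ for each node $\alpha$ of level $i$},\qquad W\subseteq\cl(\key(F))\ \text{ for each } F\in\cS.
\end{equation}
From now on, $I$ denotes a set of open facts of level $i$ that includes those of $\db$. Let $\cS[I]$ be the set of $\cS$-facts of $\db$ whose references of level $i$ lie in $I$. The states with this $I$ are the sets $\db_<\cup I\cup\rho\cup\tl$, where $\rho$ is a key repair of $\cS[I]$ and $\tl$ is an \emph{$I$-tail}. An $I$-tail consists of a set $J$ of open facts of levels $>i$, including those of $\db$, and a key repair of those choice facts of levels $>i$ whose references of levels $\geq i$ lie in $I\cup J$.

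A \emph{tuple} over $I$ is a valuation $\tau$ of $W$ that maps the atoms of level $i$ into $\cS[I]\cup I$. We identify it with its set of facts. It is \emph{hard} if $\db_<\cup\tau\cup\tl$ satisfies $q$ for every $I$-tail $\tl$. When $\tl$ is fixed, $\theta_\tau$ denotes such an embedding. We say that $\rho$ \emph{contains} $\tau$ if $\tau\subseteq\rho\cup I$.

Fixing the facts of level $i$, and deleting the later facts with a level-$i$ reference outside $I$, gives an $(i+1)$-instance. So the induction hypothesis yields:
\begin{enumerate}[label=(T\arabic*),nosep]
\item The hard tuples are computable in polynomial time.
\item If some key repair of $\cS[I]$ contains no hard tuple, then $\db$ has a solution.
\item For each hard $\tau$ there is a prefix $\pp$ such that $\pp\cup\tau\cup\tl$ satisfies $q$ for every $I$-tail $\tl$.
\end{enumerate}
By \eqref{eq:W}, applied to embeddings with a common tail, we also have:
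\begin{enumerate}[label=(T\arabic*),nosep,start=4]
\item Two hard tuples that are contained in one key repair and share an $\cS$-fact are equal.
\end{enumerate}

A set $\Gamma$ of hard tuples is \emph{unavoidable} if every key repair of $\cS[I]$ contains one of its members. A \emph{core} over $I$ is a minimal unavoidable set.

\begin{lemma}\label{lem:core}
In polynomial time, one can find a core over $I$ or determine that there is none.
\end{lemma}
\begin{proof}
It suffices to test whether a given $\Gamma$ is unavoidable, since we can then delete members greedily. This is easy if $|\cS|\le1$. Otherwise, add to $q$ an all-key atom on $W$, and a duplicate of each atom outside $\cS$ under a fresh relation name. Now only atoms of $\cS$ attack anything, and their keys have the same closure. So Theorem~\ref{thm:kw} gives a polynomial-time algorithm for the new query. Apply it to $\db_<\cup I\cup\cS[I]\cup\tl$, for one tail $\tl$, together with the duplicated facts and with $\Gamma$ as the new relation. A key repair satisfies the new query exactly if it contains a member of $\Gamma$.
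\end{proof}

Let $\Gamma$ be a core. By minimality, each $\tau\in\Gamma$ is the only member contained in some key repair $\rho$. A \emph{flip} replaces a fact $\tau(F)$ in $\rho$ by another key-equal fact $A\in\cS[I]$. The new key repair contains a member of $\Gamma$. This member uses $A$, so it is unique by (T4). Flips can therefore be iterated.

\begin{lemma}\label{lem:approach}
Let $\Gamma$ be a core over $I$, let $\tl$ be an $I$-tail, and let $\cP\subseteq\cS$. Let $\theta$ be a valuation that maps all atoms of level other than $i$ into $\db_<\cup\tl$. Assume that $\theta(G)\in\cS[I]$ whenever $G\in\cS\setminus\cP$ and $\theta(G)$ is key-equal to a fact of a member of $\Gamma$.

If $\theta$ agrees on $U$ with $\theta_\tau$ for some $\tau\in\Gamma$, then it agrees on $\cl_\cP(U')$ with $\theta_{\tau'}$ for some $\tau'\in\Gamma$. Here $U'=U$, or $U'=\key(G)\subseteq\cl_\cP(U)$ for some $G\in\cS$.
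\end{lemma}
\begin{proof}
Take a key repair whose only member is $\tau$. If $\theta$ and $\theta_\tau$ disagree on $\cl_\cP(U)$, they have different key-equal facts for some $G\notin\cP$ with $\key(G)\subseteq\cl_\cP(U)$. Necessarily $G\in\cS$. Flip to $\theta(G)$, and repeat with the new member and with $\key(G)$ in place of $U$. Each flip increases the number of facts of $\theta(\cS)$ in the key repair, so the process stops.
\end{proof}

\subsection{Minor Facts}

An open atom of level $i$ is \emph{major} if a relay ends in it or $|\cS|\le1$. Otherwise it is \emph{minor}. We use the same words for its facts.
\begin{enumerate}[label=(M\arabic*),nosep]
\item If $F\in\cS$ attacks a major atom, then it references that atom.
\item If a transparent foreign key has its target at level $i$, then its source is the only atom of $\cS$.
\item A foreign key into a minor atom is local. Its source is in $\cS$ and attacks no major atom.
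\end{enumerate}
For the end of a relay, (M1) holds because (H3) fails. Any other major atom has no interfering foreign key, so it is referenced by the only atom of $\cS$. Property (M2) follows from Lemmas~\ref{lem:transparent} and~\ref{lem:comp}(a). In (M3), the foreign key is not interfering, and by (M2) it is not transparent. Its source references and attacks the minor atom. If the source also attacked a major atom, then by (M1) it would extend a relay to the minor atom.

Call a set $X\subseteq I\setminus\db$ of minor facts \emph{self-supporting} if every $o\in X$ belongs to a hard tuple $\tau$ over $I$ with the following property:
\begin{quote}
whenever $F\in\cS$ references the atom of $o$, every fact of $\cS[I]$ that is key-equal to $\tau(F)$ has a reference in $X$.
\end{quote}
We call $\tau$ a \emph{witness} for $o$. There is a largest self-supporting set $X(I)$. It is computed in polynomial time by repeatedly discarding facts without a witness. By (M3), the sets $I$ and $I^-=I\setminus X(I)$ have the same tails. So a tuple over $I^-$ is hard over $I^-$ exactly if it is hard over $I$.

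\begin{lemma}\label{lem:minor}
Every core $\Gamma$ over $I^-$ is a core over $I$.
\end{lemma}
\begin{proof}
Let $\cP$ be the set of atoms of $\cS$ having a block that meets both a member of $\Gamma$ and $\cS[I]\setminus\cS[I^-]$. It suffices to show that $\cP=\emptyset$. Suppose otherwise.

Let $E$ be inclusion-minimal among the sets $\cl_\cP(\key(G))$ with $G\in\cS$. Then $\key(N)\subseteq E$ for some $N\in\cP$. Indeed, if not, then $E$ is closed under all dependencies, and so contains $W$ by \eqref{eq:W}, which is absurd. Take $\tau\in\Gamma$ and a fact $A\in\cS[I]$ key-equal to $\tau(N)$, such that $o=\sigma(A)\in X(I)$ for some foreign key $\sigma$. By (M3), $\sigma$ is local. So $\cl_\cP(K_\sigma)$ contains the key of some atom of $\cS$. As $K_\sigma\subseteq E$, minimality gives $\cl_\cP(K_\sigma)=E$.

Fix a tail, and let $\theta$ be the embedding of a witness for $o$. It agrees with $\theta_\tau$ on $K_\sigma$. By the definition of $\cP$, Lemma~\ref{lem:approach} applies over $I^-$. By minimality of $E$, it gives $\tau'\in\Gamma$ such that $\theta$ and $\theta_{\tau'}$ agree on $E$. So $\tau'(N)\in\cS[I^-]$ is key-equal to $\theta(N)$. But by the witness property, every such fact has a reference in $X(I)$, a contradiction.
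\end{proof}

\subsection{Major Facts}

In this subsection, $\Gamma$ is a core over $I$ whose members contain no fact of $X(I)$.

Let $\pp$ be a prefix. A solution $\rr$ of $\db_\pp$ is \emph{within $I$} if its set $I_\rr$ of open facts of level $i$ is contained in $I$. Given such an $\rr$, extend its tail to an $I$-tail $\tl$ with the same open facts. A \emph{completion} is a key repair $\rho$ of $\cS[I]$ that includes the $\cS$-facts of $\rr$. For every completion $\rho$,
\begin{equation}\label{eq:noemb}
\pp\cup I_\rr\cup\rho\cup\tl\ \text{ falsifies } q.
\end{equation}
Indeed, an embedding would have all its open facts in $\rr$. Its choice facts would then lie in blocks that $\rr$ meets, and hence in $\rr$.

Call $\tau\in\Gamma$ \emph{active} for $\rr$ if its major facts lie in $I_\rr$ and $\pp\cup\tau\cup\tl$ satisfies $q$.

\begin{lemma}\label{lem:active}
No member of $\Gamma$ is active for $\rr$.
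\end{lemma}
\begin{proof}
Consider a flip that replaces the fact $\tau(F)$ of an active $\tau$ by $A$, and yields $\tau'$. Assume that $A\in\rr$, or that $\rr$ has no fact in this block. We show that $\tau'$ is active.

Let $\theta$ be an embedding in $\pp\cup\tau\cup\tl$. It agrees with $\theta_{\tau'}$ on $F^+$. Glue $\theta_{\tau'}$ on $Z_F$ with $\theta$ elsewhere. By \eqref{eq:W}, and since $F$ attacks no atom of smaller level, this is an embedding in $\pp\cup\tau'\cup\tl$. The major facts of atoms not attacked by $F$ are unchanged. If $A\in\rr$, the other major facts are references of $A$ by (M1), so they lie in $I_\rr$. If $\rr$ misses the block, then $\tau(F)$ has a reference outside $I_\rr$. This reference is minor, as $\tau$ is active, and so $F$ attacks no major atom by (M3). In both cases $\tau'$ is active.

Suppose now that some member is active, and let $\rho$ be any completion. Start from a key repair that contains only this member. As long as the current member is not contained in $\rho$, flip one of its facts to the fact that $\rho$ has in that block. These flips preserve activity, and each increases the agreement with $\rho$. So every completion contains an active member.

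Call a completion \emph{sparse} if it contains as few active members as possible. Let $X$ be the set of open facts outside $I_\rr$ that belong to an active member contained in a sparse completion. These facts are minor and not in $\db$, and $X\ne\emptyset$ by \eqref{eq:noemb}. We show that $X$ is self-supporting. This contradicts the assumption that $\Gamma$ avoids $X(I)$.

Let $o\in X$ belong to the active member $\tau$ in the sparse completion $\rho$, and let $F$ reference the atom of $o$. Then $\tau(F)\notin\rr$, so $\rr$ has no fact in its block. Let $A\in\cS[I]$ be any fact of this block. If $A\neq\tau(F)$, then replacing $\tau(F)$ by $A$ gives another completion. By (T4), it loses only the active member $\tau$, and gains at most one, which uses $A$. Since $\rho$ is sparse, it does gain one, and it is sparse too. So in every case $A$ belongs to an active member contained in a sparse completion. As $\rr$ misses the block, $A$ has a reference outside $I_\rr$, and this reference is in $X$. Thus $\tau$ is a witness for $o$.
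\end{proof}

Say that an interfering $\sigma$ \emph{covers} an open atom $O$ if it absorbs $O$ or $\vars(O)\subseteq D_\sigma$.

\begin{lemma}\label{lem:top}
Every nonempty set $\cV$ of open atoms of level $i$ has a member $O$, called a \emph{top}, such that every interfering foreign key into $O$ covers all of $\cV$.
\end{lemma}
\begin{proof}
We may assume that each member of $\cV$ is the target of an interfering foreign key. Write $O\succeq O'$ if all interfering foreign keys into $O$ cover $O'$. We show that $\succeq$ is total and transitive on $\cV$.

Suppose that $\sigma$ and $\sigma'$ are interfering, of level $i$, and neither covers the target of the other. Then $\sigma\leftrightarrow\sigma'$ by \eqref{eq:W}, and (H2) holds. So $\succeq$ is total.

Let $O\succeq O'\succeq O''$, and let $\sigma$ be interfering with target $O$. Note that $\vars(O'')\subseteq\cl(\vars(O'))$. So if $\vars(O')\subseteq D_\sigma$, then $\sigma$ covers $O''$. Otherwise $\sigma$ absorbs $O'$ through some $\pi$, with $D_\pi\subseteq D_\sigma$ and $P_\pi\subseteq P_\sigma$. Then $\pi$ is not local. If $\sigma$ satisfies (I1), so does $\pi$. If $\sigma$ satisfies (I2), consider the position at which the witnessing path starts. If it is in $P_\pi$, then $\pi$ satisfies (I2). If not, then $\pi$ satisfies (I1), because the variable at this position is not private. So $\pi$ is interfering and covers $O''$. Hence $\sigma$ covers $O''$.
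\end{proof}

\begin{lemma}\label{lem:remove}
Let $\tau\in\Gamma$, and let $\cV$ be the set of major atoms whose fact in $\tau$ is not in $\db$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $\cV=\emptyset$, then some $\db_\pp$ has no solution within $I$.
\item Otherwise, let $o=\tau(O)$ for a top $O$ of $\cV$. Every $\db_\pp$ that has a solution within $I$ has one within $I\setminus\{o\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $\pp$ from (T3). Then $\tau$ would be active for any solution of $\db_\pp$ within $I$, contrary to Lemma~\ref{lem:active}.

For (b), take a solution $\rr$ of $\db_\pp$ within $I$ with the fewest facts that reference $o$. An \emph{alternative} to such a fact is a key-equal fact of $\db$ whose references (of levels $\geq i$) lie in $\rr\setminus\{o\}$. If none of these facts has an alternative, then deleting them and $o$ from $\rr$ gives a state, and this state is the required solution.

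So suppose that $A\in\rr$ has an alternative, where $\sigma(A)=o$ and $N=N_\sigma$. By minimality, replacing $A$ with the alternative creates an embedding $\theta_0$. Thus $\theta_0(N)$ is key-equal to $A$, and all other facts of $\theta_0$ are in $\rr$. Let $\theta=\theta_\tau$ for the tail $\tl$ that extends the tail of $\rr$. Since $\sigma(A)=\theta(O)$, the embeddings $\theta_0$ and $\theta$ agree on $K_\sigma$, and $A$ agrees with $\theta(N)$ on $P_\sigma$. Each type of $\sigma$ leads to a contradiction.

\emph{$\sigma$ is interfering.} By Lemma~\ref{lem:comp}(c), the derivation of $D_\sigma$ uses no atom of $\cS$, and it does not use $N$. So $\theta_0$ and $\theta$ agree on $D_\sigma$. Let $O'\in\cV$; it is covered by $\sigma$. If $\vars(O')\subseteq D_\sigma$, then $\tau(O')=\theta_0(O')\in I_\rr$. If $\sigma$ absorbs $O'$ through $\pi$, then $\tau(O')=\pi(A)\in I_\rr$. So all major facts of $\tau$ lie in $I_\rr$. Gluing $\theta$ on $Z_\sigma$ with $\theta_0$ elsewhere gives an embedding in $\pp\cup\tau\cup\tl$, by \eqref{eq:W} and because $\sigma$ attacks $N$. So $\tau$ is active, contrary to Lemma~\ref{lem:active}.

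\emph{$\sigma$ is transparent.} Then $\cS=\{N\}$ by (M2), and again $\theta_0$ and $\theta$ agree on $D_\sigma$. Define $\theta'$ to equal $\theta$ on $V_\sigma$, to follow $A$ on the private variables at non-key positions outside $P_\sigma$, and to equal $\theta_0$ elsewhere. Since (I1) and (I2) fail, $\theta'(N)=A$. Each atom of $q_N$ gets its fact from $\theta$ or from $\theta_0$, so the atoms of later levels are mapped into $\tl$. By Lemma~\ref{lem:transparent}, $\theta'$ differs from $\theta_0$ only on $Z_N$, so the atoms of earlier levels are mapped into $\pp$. By (M1), each open atom of level $i$ is mapped to a reference of $A$ or to its fact under $\theta_0$, and hence into $I_\rr$. This contradicts \eqref{eq:noemb}.

\emph{$\sigma$ is local.} Then $N\in\cS$. Apply Lemma~\ref{lem:approach} to $\theta_0$, with $\cP=\{N\}$ and $U=K_\sigma$. Both $K_\sigma$ and the key of any atom of $\cS$ yield $\key(N)$ without using $N$. So $\theta_0$ agrees on $N^+$ with $\theta_{\tau'}$ for some $\tau'\in\Gamma$. If $\tau'(N)\neq A$, flip it to $A$. This preserves the agreement on $N^+$, so we may assume $\tau'(N)=A$. Gluing $\theta_{\tau'}$ on $Z_N$ with $\theta_0$ elsewhere gives an embedding in $\pp\cup\tau'\cup\tl$. By (M1), each major fact of $\tau'$ is a reference of $A$ or a fact of $\theta_0$. So $\tau'$ is active, contrary to Lemma~\ref{lem:active}.
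\end{proof}

\subsection{Proof of Proposition~\ref{prop:levels}}

Let $I$ initially consist of the open facts of level $i$ that are in $\db$ or are referenced by a fact of $\db$. Repeat the following steps.
\begin{enumerate}[nosep]
\item Compute the hard tuples over $I$, and the set $I^-=I\setminus X(I)$.
\item If there is no core over $I^-$, report that $\db$ has a solution.
\item Otherwise take a core $\Gamma$ over $I^-$ and a member $\tau\in\Gamma$. Let $\cV$ be as in Lemma~\ref{lem:remove}.
\item If $\cV=\emptyset$, report that $\db$ has no solution. Otherwise remove $\tau(O)$ from $I$, where $O$ is a top of $\cV$.
\end{enumerate}
Each round takes polynomial time by (T1) and Lemma~\ref{lem:core}, and each round but the last shrinks $I$. A report in step~2 is correct by (T2).

We maintain the invariant that every $\db_\pp$ with a solution has a solution within $I$. It holds initially, because inserted open facts that no fact of $\db$ references can be deleted from a solution. By Lemma~\ref{lem:minor}, the set $\Gamma$ in step~3 is a core over $I$, and it avoids $X(I)$. So Lemma~\ref{lem:remove}(b) preserves the invariant.

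If the algorithm stops in step~4, then Lemma~\ref{lem:remove}(a) and the invariant give a prefix $\pp$ such that $\db_\pp$ has no solution. Then $\db$ has none either, which proves (a). If every $\db_\pp$ has a solution, the algorithm must therefore stop in step~2, which proves (b). This completes the induction, and with it the proofs of Lemma~\ref{lem:easy} and Theorem~\ref{thm:main}.\qed

\end{document}
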